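# On Quantifier-Free Completeness of Parameterized Dynamic Logic for Input-Linear Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized dynamic logic (DLp) verifies a program by executing it symbolically and closing each loop with a substitution. The remaining obligations are meant for an SMT solver, but the usual completeness arguments either assume that suitable substitutions exist or put quantifiers into the invariants. We prove a completeness theorem that does neither. We work over the integers with addition, subtraction, multiplication and floor division, relative to an oracle for valid quantifier-free formulas. Every valid partial-correctness statement with quantifier-free pre- and postcondition about a finite-control, *input-linear* program has a cyclic DLp proof without quantifiers. The class contains all while programs of linear integer arithmetic on arbitrary inputs, and all nonlinear while programs with fixed initial values. The core is a real-time form of the Davis–Putnam–Robinson–Matiyasevich theorem, which needs no linearity: reachability has Diophantine witnesses that every program step updates by a fixed tuple of terms. An example shows that completeness fails when one input may be divided by another.

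## 1 Introduction

Cook's theorem [8] and its counterparts for dynamic logic [11] reduce the correctness of a program to true sentences of first-order arithmetic. Their invariants describe whole computations by quantifying over codes of sequences. Verification by symbolic execution works differently. Assertions are quantifier-free, additional information is kept in ghost parameters, and the new value of each parameter has to be written down as a term.

Zhang's parameterized dynamic logic DLp [23] turns this practice into a small cyclic calculus on top of an operational semantics. Its completeness theorem assumes that loops are "well-behaved": each loop has a symbolic state to which every iteration returns up to a substitution. The paper leaves open whether its arithmetical instance is complete, and whether the assumption can be relaxed. If contexts may contain arbitrary quantifiers, Cook's coding supplies the invariants. The harder question is whether the method is complete in the form in which it is used, with explicit substitutions and quantifier-free obligations.

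**In this paper**, we answer this question positively for partial correctness of finite-control, input-linear programs over $(\mathbb Z,+,-,\cdot,\div)$. In such a program, values computed from the inputs are never multiplied with each other and are divided only by numerals. Arithmetic on all other values is unrestricted, and the quantifier-free specification may be nonlinear. The class is Turing complete. The proofs use no additional function symbol, auxiliary program or inference rule.

The answer rests on a theorem of independent interest. Take any transition system on $\mathbb Z^r$ given by finitely many quantifier-free guards and terms. We show that its reachable set is the projection of a quantifier-free *inductive* invariant whose additional coordinates are updated by terms. A constant number of arithmetic operations per step thus maintains a certificate for the whole run, and a constant number checks it.

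Validity of quantifier-free integer formulas is undecidable, so our completeness is relative, as it must be. The invariants are also far too large for practical use.

## 2 An Overview

### 2.1 Closing Loops by Substitution

Consider the loop `while n>0 do s:=s+n; n:=n-1 end`. In [23] it is verified with the label
$$\{n\mapsto N-k,\ s\mapsto (2N-k+1)k/2\}.$$
One iteration produces the same label with $k+1$ in place of $k$, which closes the cycle. This works because the sum has a closed form. A loop with body $x:=x^2+1$ offers no such form.

### 2.2 Why Diophantine Representations Do Not Suffice

By the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [9], reachability has a definition $\exists\bar g\,(p(\bar x,\bar g)=0)$. To use the equation as a context, one needs terms that turn witnesses for one state into witnesses for the next. There are three obstacles.

1. The terms must work for every solution of the equation, including unintended ones.
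2. In $t$ steps, terms produce only numbers of $2^{O(t)}$ bits. The classical witnesses are much longer.
3. Even a short and unique witness need not be a term in its predecessor.

### 2.3 Certificates in Real Time

We first build a clock: a term-generated sequence that contains $2^{2^{ct}}$ and whose range is quantifier-free definable. Next we show that one interpolation polynomial $K_m$ lets terms evaluate uniform threshold circuits of size polynomial in $m$. Such circuits can check and extend a recorded run.

The polynomial $K_m$ is stored in three integers, called a seed. A seed can be checked through Padé approximations of the logarithm. It also yields a seed for $K_{m^2}$, although at a smaller evaluation point. We therefore keep two seeds. One is in use, while the other is rebuilt from a much larger point.

### 2.4 Main Contributions & Content Structure

- We construct quantifier-free inductive invariants with term updates that describe reachability exactly (Theorem 6.1).
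- We prove quantifier-free relative completeness of DLp for partial correctness of finite-control, input-linear programs (Theorem 6.2).

Section 3 collects prerequisites and Section 4 fixes the calculus. Section 5 gives examples, one of which shows that Theorem 6.2 does not extend to all programs. Section 6 proves the theorems, with technical lemmas deferred to Appendix A. Sections 7 and 8 discuss related and future work.

## 3 Prerequisites: Terms & Threshold Circuits

*Terms* are built from variables and numerals by $+,-,\cdot,\div$, where $a\div b=\lfloor a/b\rfloor$ and $a\div0=0$. From now on, a *formula* is a Boolean combination of inequalities between terms. Thus **formulas are quantifier-free**, and "definable" means definable by such a formula.

The term $1+x\div(x^2+1)$ is the truth value of $x\ge0$, so terms are closed under definition by cases. They express $a\bmod b$, rounding of a quotient, and, for $b>0$, the remainder $a\operatorname{smod}b$ in $[-b/2,b/2)$.

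For $f\in\mathbb Z[z]$, let $\|f\|$ be the sum of the absolute values of its coefficients and $[z^j]f$ the coefficient of $z^j$. We use two familiar identities (cf. [15]):
$$f(a)=f(Z)\operatorname{smod}(Z-a)\qquad\text{if }Z-a>2|f(a)|,\tag{1}$$
$$[z^j]f=\operatorname{round}(f(Z)/Z^j)\operatorname{smod}Z\qquad\text{if }Z>4\|f\|.\tag{2}$$

We write $\mathrm{TC}^0$ for the functions computed by DLOGTIME-uniform threshold circuits of constant depth and polynomial size. We need two facts.

- **(F1)** The output bits of a $\mathrm{TC}^0$ function of $w\in\{0,1\}^m$, indexed by tuples over $\{0,\dots,m-1\}$, are expressible in first-order logic with counting quantifiers from $w$ and the graphs of addition and multiplication [5, 13].
- **(F2)** $\mathrm{TC}^0$ is closed under composition and under polynomially many parallel applications. It contains iterated addition, iterated multiplication and division of binary integers [12].

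## 4 Quantifier-Free Cyclic Proofs in DLp

A *label* $\sigma$ maps the program variables to terms over a separate set of *parameters*. We write $\psi\sigma$ for the result of applying it to a formula or term $\psi$. A *context* $\Gamma$ is a finite set of formulas over the parameters. The sequent $\Gamma\Rightarrow\sigma:[\alpha]\phi$ is *valid* if, under every valuation satisfying $\Gamma$, all terminating runs of $\alpha$ from the state denoted by $\sigma$ end in a state satisfying the formula $\phi$.

**Definition 4.1 (Finite Control).** A program $\alpha$ has *finite control* if its semantics is given by a finite set of residual programs, containing $\alpha$ and the terminal program $\downarrow$, with finitely many *edges* $(\gamma,u,\beta')$ at each residual $\beta\ne{\downarrow}$. Here $\gamma$ is a formula and $u$ a tuple of terms over the program variables. The transitions are $(\beta,\bar x)\to(\beta',u(\bar x))$ for the edges whose guard $\gamma(\bar x)$ holds.

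The while programs and the nondeterministic regular programs of [23], with quantifier-free tests, have finite control.

**Definition 4.2 (Quantifier-Free Proofs).** We use the following rules, where $\theta$ stands for $\sigma:[\beta]\phi$.

$$\frac{\Gamma,\psi\Rightarrow\theta\qquad\Gamma,\neg\psi\Rightarrow\theta}{\Gamma\Rightarrow\theta}\,(\mathit{Case})\qquad
\frac{\Gamma'\Rightarrow\theta}{\Gamma\Rightarrow\theta}\,(\mathit{Cons})\qquad
\frac{\Gamma\Rightarrow\sigma:[\beta]\phi}{\Gamma\eta\Rightarrow\sigma\eta:[\beta]\phi}\,(\mathit{Sub})$$

$$\frac{\{\Gamma\Rightarrow u\sigma:[\beta']\phi\}_{(\gamma,u,\beta')\in\Phi}}{\Gamma\Rightarrow\sigma:[\beta]\phi}\,([\alpha]R)\qquad
\frac{}{\Gamma\Rightarrow\sigma:[\downarrow]\phi}\,([\downarrow])$$

The side conditions are as follows, with $\models$ denoting consequence over $\mathbb Z$.

- $(\mathit{Cons})$ requires $\Gamma\models\Gamma'$, and $([\downarrow])$ requires $\Gamma\models\phi\sigma$.
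- In $(\mathit{Sub})$, $\eta$ substitutes terms for parameters that do not occur in $\phi$.
- In $([\alpha]R)$, $\beta\ne{\downarrow}$ and $\Phi$ is a set of edges of $\beta$. We require $\Gamma\models\gamma\sigma$ for the edges in $\Phi$, and $\Gamma\models\neg\gamma\sigma$ for the others.

A *quantifier-free proof* is a finite derivation whose open leaves are linked to identical ancestors, such that every cycle passes through $([\alpha]R)$.

These rules abbreviate derivations in the kernel of [23]. Rules $(\mathit{Case})$ and $(\mathit{Cons})$ combine non-dynamic cuts with weakening and the oracle rule $(\mathit{Ter})$. We apply $([\alpha]R)$ only when the context decides all guards. We do not rely on the soundness theorem of [23].

**Lemma 4.3 (Soundness).** *Every sequent in a quantifier-free proof is valid.*

*Proof.* Take a valuation satisfying the context of a node, and a finite run from the program and state that the node denotes. Follow the proof upwards and along back-links. At $(\mathit{Case})$, take the true branch. At $(\mathit{Sub})$, replace the valuation by the values of the terms of $\eta$. At $([\alpha]R)$, follow the next step of the run.

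The current context stays true, and the current label denotes the current state. Since every cycle contains $([\alpha]R)$, boundedly many rules separate two steps of the run. A terminating run therefore leads to an axiom $([\downarrow])$, which gives $\phi$. ∎

**Definition 4.4 (Input-Linear Programs).** Divide the program variables into *control* and *data* variables. A *control term* is any term over the control variables. *Linear terms* are generated from control terms and data variables by addition, subtraction, multiplication by a control term, and division by a positive numeral.

A finite-control program is *input-linear under $\sigma$* if the variables can be divided so that:

1. $\sigma$ assigns numerals to the control variables;
2. every edge assigns control terms to control variables and linear terms to data variables;
3. guards compare only linear terms.

## 5 Case Studies

### 5.1 Input-Linear Programs

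If all variables are data variables, we obtain the programs of linear integer arithmetic on arbitrary inputs. These include counter machines and the loop of Section 2.1. If all variables are control variables, we obtain arbitrary finite-control programs with fixed initial values. These may still read an unbounded input through nondeterministic choices.

Control variables may depend on the inputs through branching. For example, the loop `while i<n do x:=x*x+1; i:=i+1 end` is input-linear under $\{n\mapsto N,i\mapsto0,x\mapsto0\}$.

### 5.2 A Program Without a Quantifier-Free Proof

Let $W_y$ be the loop
$$\textit{while }\ y>0\wedge 2(y\bmod b)<b\ \textit{ do }\ y:=y\div b\ \textit{ end}.$$
Let $\alpha$ be $y:=x;\ W_y;\ z:=x;\ W_z$, and let $\sigma$ map the four variables to distinct parameters.

**Proposition 5.1.** *The sequent $\Rightarrow\sigma:[\alpha](y=z)$ is valid, but has no quantifier-free proof.*

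The first loop tests the signs of many independent digits, and a fixed formula cannot record all of them. The proof is in Appendix A.

## 6 Analysis of Completeness

**Theorem 6.1 (Real-Time Invariants).** *Let a transition system on $\mathbb Z^r$ have a definable set of initial states and finitely many transitions, each given by a formula $\gamma_i$ and a tuple of terms $u_i$. There are a formula $I(\bar x,\bar g)$ and tuples of terms $\eta_i$ such that:*

1. *$\bar x$ is reachable if and only if $I(\bar x,\bar g)$ holds for some integers $\bar g$;*
2. *for all integers $\bar x,\bar g$, if $I(\bar x,\bar g)$ and $\gamma_i(\bar x)$ hold, then so does $I(u_i(\bar x),\eta_i(\bar g))$.*

**Theorem 6.2 (Quantifier-Free Completeness).** *Let $\alpha$ have finite control and be input-linear under $\sigma$, and let $\Gamma$ and $\phi$ be quantifier-free. If $\Gamma\Rightarrow\sigma:[\alpha]\phi$ is valid, then it has a quantifier-free proof.*

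**Main Idea for Proving the Theorems.** The tuple $\bar g$ consists of a code of the run and of auxiliary numbers that depend only on a time $t$. Sections 6.1–6.3 construct these numbers. For Theorem 6.2, we apply Theorem 6.1 to a symbolic executor of $\alpha$. It has finitely many initial states, so its initial witnesses are numerals.

### 6.1 Certified Sequences

**Definition 6.3.** A sequence $(a_t)_{t\ge0}$ of integer tuples is *self-certifying* if $t$ is a fixed component of $a_t$, the set $\{a_t:t\ge0\}$ is definable, and $a_{t+1}=U(a_t)$ for a fixed tuple of terms $U$. A sequence is *certified* if it is obtained from a self-certifying one by applying fixed terms.

**Lemma 6.4.** *Certified sequences are closed under tupling, terms, the shift $t\mapsto t+1$, and changes of finitely many values. Moreover, let $a$ be certified. Suppose that for all large $t$, the tuple $b_{t+1}$ is given by fixed terms in $(a_t,b_t)$, and $b_t$ is the unique solution of a fixed formula $\psi(a_t,\cdot)$. Then $b$ is certified.*

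*Proof.* Two self-certifying sequences are joined by equating their components $t$. The shift is given by $U$. Finitely many exceptions are handled by cases on $t$. For the last claim, adjoin $b$ to a self-certifying sequence for $a$, and conjoin $\psi$ to its defining formula. ∎

We often omit the index $t$. Put $\Lambda_c=2^{2^{ct}}$. Terms have polynomial growth, so every certified sequence is eventually bounded by some $\Lambda_c$.

**Lemma 6.5 (Clock).** *The sequences $2^t$ and $\Lambda_c$, for each integer $c\ge1$, are certified.*

An *exponent* is a certified sequence of natural numbers $e\le2^{O(t)}$ such that $\Lambda_c^{e}$ is certified for every $c$. Given $c$, choose $c'$ large. By (1), for all large $t$,
$$a^{e}=\Lambda_{c'}^{e}\operatorname{smod}(\Lambda_{c'}-a)\qquad\text{whenever }|a|\le\Lambda_c.\tag{3}$$
So $a^e$ is certified if $a$ is, and products of exponents are exponents. Exact quotients of exponents are exponents too, because $a^{e/e'}=\Lambda_{c'}^{e}\operatorname{smod}(\Lambda_{c'}^{e'}-a)$.

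**Lemma 6.6.** *Fix a power of two $S_0$. For $t\ge4$, let $T$ be the largest power of two not exceeding $t$, and $S$ the largest power of two not exceeding $\max(S_0,t-T)$. Then $2^T$, $2^{T/4}$ and $2^S$ are exponents.*

Both lemmas are proved in Appendix A.

### 6.2 Computing with an Interpolation Polynomial

For $m\ge2$ let
$$K_m(y,z)=\sum_{j=0}^m\binom zj(y-1)^j.$$
This polynomial takes integer values at integer points, and $K_m(y,j)=y^j$ for $0\le j\le m$. The polynomial $m!\,K_m$ has integer coefficients and norm at most $2^{m+1}m!$.

An *$m$-term* is a term that may also use the constant $m$ and the function $K_m$. A *power term* may use only $m$ and $a\mapsto a^m$ in addition. Each is a single expression, interpreted for all $m$. Power terms are $m$-terms, since $a^m=K_m(a,m)$. For $w\in\{0,1\}^m$, an *$(m,w)$-term* may further use the function $w(y)=\sum_{i<m}w_iy^i$.

Induction on terms gives the following *size bound*. For each such term there is a $C$ such that, on arguments of absolute value at most $2^b$ with $b\ge1$, all subterms have absolute value at most $2^{bm^C}$.

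**Lemma 6.7.** *Fix $k\ge0$. Suppose the dense coefficient list of $f_w\in\mathbb Z[z_1,\dots,z_k]$ is a $\mathrm{TC}^0$ function of $w\in\{0,1\}^m$. Then one $(m,w)$-term computes $f_w$ at all integer points, for all $m\ge2$ and $w$. If $f_w$ depends only on $m$, an $m$-term does.*

Let $p_0<p_1<\cdots$ be the primes and $\Pi_m=\prod_{i<m}p_i$. By (F2) and Lemma 6.7, $\Pi_m$ is an $m$-term. The *code* of $w\in\{0,1\}^m$ is the number $e\in[0,\Pi_m)$ with $e\equiv w_i\pmod{p_i}$ for all $i<m$. The codes are exactly the solutions of
$$0\le e<\Pi_m,\qquad e^2\equiv e\pmod{\Pi_m}.\tag{4}$$

**Lemma 6.8.** *For every integer-valued $\mathrm{TC}^0$ function $F$, one $m$-term maps the code of each $w\in\{0,1\}^m$ to $F(w)$.*

The proofs of both lemmas are in Appendix A.

### 6.3 Seeds

Consider the shifted Legendre polynomials and their companions:
$$A_n(x)=\sum_{j=0}^n\binom nj\binom{n+j}jx^j,\qquad B_n(x)=\int_0^1\frac{A_n(x)-A_n(-u)}{x+u}\,du.$$
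The polynomial $n!\,B_n$ has integer coefficients and degree $n-1$.

**Definition 6.9 (Seeds).** For $b\ge m^2$, put $Z=2^b$, $Q=Z^{2m}$ and $X=Q^{m^3}$. Then $\operatorname{seed}(m,b)$ is the triple
$$d=(m+1)!,\qquad U=d\,B_m(X),\qquad G=\sum_{j=0}^m\binom ZjQ^{m-j}.$$

**Lemma 6.10.** *There is an $m_0$ such that the following hold uniformly for $m\ge m_0$ and $b\ge m^2$.*

- *(a) One formula over power terms in $Z,d,U,G$ has $\operatorname{seed}(m,b)$ as its unique solution when $Z=2^b$. One of its conjuncts bounds $|d|,|U|,|G|$ by power terms in $Z$.*
- *(b) For every $m$-term $\tau$ there are a constant $C$ and a power term $\tau'$ such that $\tau(\bar a)=\tau'(\bar a,2^b,\operatorname{seed}(m,b))$ whenever $|a_i|\le2^{b'}$, $b'\ge1$ and $b\ge b'm^C$.*
- *(c) For $b\ge m^4$, $\operatorname{seed}(m^2,b)$ is given by fixed $m$-terms in $2^b$.*

The lemma is proved in Appendix A. We use it to remove $K_m$ altogether.

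**Proposition 6.11.** *Fix integers $r,c\ge1$ and an $m$-term $\tau$, and let $m_t=2^{rT}$. There are a certified sequence $a$ and an ordinary term $\tau^\circ$ with the following property. For all large $t$ and all $\bar x$ with $|x_i|\le2^{m_t^c}$, the value of $\tau(\bar x)$ at $m=m_t$ is $\tau^\circ(a_t,\bar x)$.*

*Proof.* Let $C$ be a common constant from Lemma 6.10(b) for the terms in part (c). Choose $S_0$ with $2^{S_0}\ge m_0$, and fix an integer $h\ge2$. Put
$$n=2^S,\qquad b=2^{(h+C)T}/n^{C}.$$
For large $t$ we have $S\le T$, so $b$ is an integer and $b\ge n^2$. By Lemma 6.6, $n$ and $b$ are exponents. In particular $2^b$ is certified.

We claim that $\operatorname{seed}(n,b)$ is certified. By (3), power terms with exponent $n$ can be replaced by ordinary terms in certified sequences, on all arguments below any fixed $\Lambda_{c'}$. The bounding conjunct in Lemma 6.10(a) confines all candidate solutions to such a range. So the seed is the unique solution of an ordinary formula. Its next value is a term in each of the three possible cases.

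- If $T$ and $S$ are unchanged, so is the seed.
- If $T$ is unchanged and $S$ doubles, then $(n,b)$ becomes $(n^2,b/n^C)$. Parts (c) and (b) of Lemma 6.10 give the new seed as a power term in the old seed, $2^{b_t}$ and $2^{b_{t+1}}$.
- If $T$ doubles, then $n$ becomes the constant $2^{S_0}$. The new seed is an ordinary term in $2^{b_{t+1}}$.

Lemma 6.4 proves the claim.

Now let $\mu=2^{T/4}$. At time $T-1$, the values of $T$ and $S$ were $T/2$ and $T/4$. The seed at that time was therefore $\operatorname{seed}(\mu,\mu^{2h+C})$. This second sequence of seeds is also certified. It is copied from the first whenever $T$ doubles, it is otherwise unchanged, and Lemma 6.10(a) defines it because $\mu$ is an exponent.

Finally, $m_t=\mu^{4r}$. By (F2) and Lemma 6.7, $K_{\mu^{4r}}$ is a $\mu$-term, and hence so is $\tau$. Choose $h$ large enough for Lemma 6.10(b) to apply to this $\mu$-term with $b'=\mu^{4rc}$. Then eliminate the powers by (3). ∎

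### 6.4 Proofs of the Theorems

*Proof of Theorem 6.1.* Write a run as a bit string that lists its states in binary, with separators and a final $1$. We allow padding by trailing zeros. By (F2), the following are $\mathrm{TC}^0$ functions of $w\in\{0,1\}^m$:

- $\operatorname{run}(w)$, which is $1$ if $w$ is a padded run from an initial state, and $0$ otherwise;
- its unpadded length $\operatorname{len}(w)$ and the coordinates of its last state $\operatorname{last}(w)$;
- for each transition $i$ and $j\in\{1,2\}$, the code $\operatorname{next}_{i,j}(w)$ of the run extended by $u_i(\operatorname{last}(w))$ and padded to length $m^j$.

Indeed, entries are located by counting separators, all steps are checked in parallel, and codes are computed by the Chinese remainder formula. Undefined values are set to $0$. By Lemma 6.8, these functions are $m$-terms in the code of $w$.

A term increases bit length by at most a constant factor. Choose an integer $c\ge1$ such that extending a run by one step multiplies its length by at most $2^c$. Put $m_t=2^{2cT}$. Then $m_t\ge2^{ct}$ and $m_{t+1}\in\{m_t,m_t^2\}$.

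Apply Proposition 6.11 to $\Pi_m$ and to the terms above. We obtain a self-certifying sequence $a_t$ and a time $t_0$ such that, for $t\ge t_0$, all of them are ordinary terms in $a_t$ and $e$ on the range $0\le e<\Pi_{m_t}$. We may assume that $2^t$ and $m_t$ are terms in $a_t$ as well.

Let $\bar g=(a,e)$, and let $I(\bar x,a,e)$ be the conjunction of the following conditions:

- $a=a_t$, where $t\ge t_0$ is the time component of $a$;
- $e$ satisfies (4) for $m=m_t$;
- the string $w$ coded by $e$ has $\operatorname{run}(w)=1$, $\operatorname{len}(w)\le2^{ct}$ and $\operatorname{last}(w)=\bar x$.

The first condition is definable. Together with the second, it guarantees that the terms in the third have their intended values. So $I$ implies reachability. Conversely, any run gives a solution of $I$ once $t$ is large. This proves the first assertion.

Let $\eta_i$ replace $a_t$ by $a_{t+1}$ and $e$ by $\operatorname{next}_{i,j}(w)$, where $m_{t+1}=m_t^j$. If $I$ and $\gamma_i(\bar x)$ hold, the extended string is a run of length at most $2^{c(t+1)}\le m_{t+1}$. This proves the second assertion. ∎

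*Proof of Theorem 6.2.* **Part I: a symbolic executor.** Let there be $r$ data variables. Represent their initial values $\bar x_0$ by $\xi=(\bar x_0,1)\in\mathbb Z^{r+1}$. A *symbolic state* $s$ consists of:

- a residual $\beta$, represented by a number, and values $\bar c$ of the control variables;
- an integer $D\ge1$ and vectors $\rho,v_0,\dots,v_r\in\mathbb Z^{r+1}$;
- an integer $r\times(r+1)$ matrix $L$.

Its *region* $R(s)$ is the set of those $\xi$ that are congruent to $\rho$ modulo $D$ and are combinations of $v_0,\dots,v_r$ with positive real coefficients. By quantifier elimination over the reals, $\xi\in R(s)$ is a formula in $\xi$ and $s$. For $\xi\in R(s)$, the symbolic state stands for the program state $(\beta,\bar c,L\xi/D)$.

There are $3^r$ initial symbolic states, one for each sign pattern of $\bar x_0$. They have residual $\alpha$, the control values given by $\sigma$, $D=1$, $\rho=0$ and $L\xi=\bar x_0$. The vector $v_0$ is the last unit vector, and $v_i$ is the $i$th unit vector multiplied by the chosen sign in $\{-1,0,1\}$.

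To execute an edge, we process its linear subterms and comparisons one at a time. Each subterm receives an integer row $\lambda$ such that its value on the current region is $\lambda\xi/D$. Control terms, variables, sums, differences and control multiples are immediate. The other two operations refine the region.

*Division by a numeral $k$.* Choose $\delta\in\{0,\dots,k-1\}^{r+1}$ and replace $\rho$ by $\rho+D\delta$. For $\xi\equiv\rho\pmod{kD}$ in the region, the remainder of $\lambda\xi/D$ modulo $k$ is $j=(\lambda\rho\div D)\bmod k$. Give the quotient the row $\lambda-(0,\dots,0,jD)$. Then multiply $D$ and all earlier rows by $k$.

*The sign of $\lambda\xi$.* While there are $i,j$ with $\lambda v_i>0>\lambda v_j$, put
$$v=(\lambda v_i)v_j-(\lambda v_j)v_i,$$
and replace $(v_i,v_j)$ by one of $(v,v_j)$, $(v_i,v)$ and $(v,0)$. The vector $v$ is a positive combination of $v_i$ and $v_j$, so the union of the three new regions is the old region. Since $\lambda v=0$, the process stops after at most $r+1$ rounds. The sign of $\lambda\xi$ on the region is then the sign of $\sum_i\lambda v_i$.

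The number of choices is bounded in terms of the program text. For each edge and each sequence of choices, we thus obtain a transition on symbolic states given by terms. It is enabled if the computed signs make the guard true. The construction has two properties.

- **(i)** If $s$ is reachable and $\xi\in R(s)$, then $\alpha$ started on $\bar x_0$ reaches the program state for which $s$ stands.
- **(ii)** In that case, every edge enabled in the program state is matched by an enabled symbolic transition $s\to s'$ for that edge with $\xi\in R(s')$.

The first holds by induction on the symbolic run, because regions only shrink. The second holds because every refinement covers the region. The matching transition can be selected by cases on $\xi$ and $s$.

**Part II: the cyclic proof.** Apply Theorem 6.1 to the symbolic executor and obtain $I(s,\bar g)$. Let $\xi$ now be the tuple of terms that $\sigma$ assigns to the data variables, followed by $1$. Let $\sigma_*$ map the program variables to fresh parameters $\bar y$, and treat $s,\bar g$ as further fresh parameters. For each residual $\beta$, let $J_\beta$ be the context
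$$\Gamma,\quad I(s,\bar g),\quad \xi\in R(s),\quad\text{“$s$ has residual $\beta$”},\quad \bar y=(\bar c,\,L\xi\div D).$$
Let $\nu_\beta$ be the sequent $J_\beta\Rightarrow\sigma_*:[\beta]\phi$.

For each of the finitely many initial symbolic states, fix numerals $\bar g$ satisfying $I$. Selecting among them by the signs of $\xi$ gives a substitution $\eta$ with $\Gamma\models J_\alpha\eta$ and $\sigma_*\eta=\sigma$. So $(\mathit{Cons})$ and $(\mathit{Sub})$ reduce the goal to $\nu_\alpha$.

For $\beta\ne{\downarrow}$, split $\nu_\beta$ on the guards of $\beta$ and apply $([\alpha]R)$. By (ii) and Theorem 6.1(2), the premise for an edge to $\beta'$ reduces to $\nu_{\beta'}$ by $(\mathit{Cons})$ and $(\mathit{Sub})$. Only $\bar y,s,\bar g$ are substituted.

By Theorem 6.1(1), property (i) and the validity of the goal, $J_\downarrow\models\phi\sigma_*$. Hence $\nu_\downarrow$ is an axiom.

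Unfold these derivations, and add a back-link whenever some $\nu_\beta$ repeats on a branch. The tree is finite, and every cycle passes through $([\alpha]R)$. ∎

## 7 Related Work

**Completeness of Program Logics.** The theorems in [8, 11], and the one for operationally based reachability logic [22], use quantified assertions. Apt, Bergstra and Meertens [4] showed that decidable assertions alone are insufficient, and that auxiliary counters repair this. If exponentiation is available as a function symbol, terms already express all Kalmár elementary functions [17], and the size obstacle of Section 2.2 disappears. We use only the four arithmetic operations. The calculus comes from [23], which builds on cyclic proof theory (see [6]). For our fragment, Theorem 6.2 replaces the well-behavedness assumption of [23] by a syntactic condition.

**Diophantine Representations.** Garcia-Fritz, Pasten and Vidaux [10] obtained multiplication from height comparisons on an elliptic curve. Recovering a multiplier from a congruence appears in [19]. Heights on a curve of rank one also underlie the recent proof that every listable set has a single-fold representation [18], simplified in [7]. Our clock uses these ideas, and adds term updates for all witnesses. Adleman and Manders [1] initiated the study of short Diophantine witnesses. Uniqueness and length are properties of the witnesses for one state, whereas Theorem 6.1 also relates the witnesses for successive states.

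**Computing with Integer Division.** Constant-time polynomial evaluation by division is surveyed in [15]. The factorial identity and the reduction of Pell solutions to powers go back to Julia Robinson [20]; see also [9]. Lemma 6.7 uses arithmetization in the style of [14]. Lemma 6.8 adapts the use of roots of quadratic congruences to select subset sums [16]. Proposition 5.1 adapts the fan argument from the theory of the stability index [3].

## 8 Conclusion & Future Work

Reachability in finite-control integer programs has quantifier-free invariants whose witnesses are maintained by terms. Consequently, symbolic execution, case distinction and substitution prove all valid quantifier-free partial-correctness specifications of input-linear programs, relative to quantifier-free validity.

Division of one input by another destroys this completeness. We leave open the intermediate case of division-free programs that multiply inputs. We also do not know whether division can be removed from the ghost updates.

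## References

1. L. Adleman and K. Manders. Diophantine complexity. *FOCS*, 1976.
2. K. Alladi and M. L. Robinson. Legendre polynomials and irrationality. *J. Reine Angew. Math.* 318, 1980.
3. C. Andradas, L. Bröcker and J. M. Ruiz. *Constructible Sets in Real Geometry*. Springer, 1996.
4. K. R. Apt, J. A. Bergstra and L. Meertens. Recursive assertions are not enough – or are they? *Theoret. Comput. Sci.* 8, 1979.
5. D. A. M. Barrington, N. Immerman and H. Straubing. On uniformity within NC¹. *J. Comput. Syst. Sci.* 41, 1990.
6. J. Brotherston and A. Simpson. Sequent calculi for induction and infinite descent. *J. Logic Comput.* 21, 2011.
7. D. Cantone and E. G. Omodeo. On the proof of the Diophantine singlefold-ness conjecture: canonical height quotients and exact witness transfer. arXiv:2611.38234, 2026.
8. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7, 1978.
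9. M. Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly* 80, 1973.
10. N. Garcia-Fritz, H. Pasten and X. Vidaux. Effectivity for existence of rational points is undecidable. arXiv:2311.01958, 2023.
11. D. Harel, D. Kozen and J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
12. W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
13. N. Immerman. *Descriptive Complexity*. Springer, 1999.
14. C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.
15. K. Lürwer-Brüggemeier and M. Ziegler. On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624, 2007.
16. K. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. Syst. Sci.* 16, 1978.
17. S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Logic Quart.* 48, 2002.
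18. OpenAI. Single-fold Diophantine representations. Preprint, github.com/openai/math, September 2026.
19. B. Poonen. Using elliptic curves of rank one towards the undecidability of Hilbert's tenth problem over rings of algebraic integers. *ANTS V*, 2002.
20. J. Robinson. Existential definability in arithmetic. *Trans. Amer. Math. Soc.* 72, 1952.
21. J. H. Silverman. *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.
22. A. Ştefănescu et al. All-path reachability logic. *RTA-TLCA*, 2014.
23. Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307, 2026.

## Appendix A: Other Propositions and Proofs

### A.1 Proof of Lemma 6.5

Call a family of tuples $F(n)$, given for all large integers $n$, *scalable* if it contains $n$ as a component, its range is definable, and $F(2n)$ is a tuple of terms in $F(n)$. We build a scalable family containing $2^{n^c}$ and then impose $n=2^t$.

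**Step 1: an elliptic curve.** The rational points of $y^2=x^3+2$ form an infinite cyclic group generated by $P=(-1,1)$ [10, §4.1]. For $N\ne0$, write $x(NP)=a_N/b_N$ in lowest terms with $b_N>0$, and put $H_N=\max(|a_N|,b_N)$. We use three standard facts.

- **(H1)** For some $\kappa>0$, $\log H_N=\kappa N^2+O(1)$ and $\log b_N\sim\kappa N^2$ [21, VIII.9.3 and IX.3.3].
- **(H2)** $\gcd(b_N,b_{N'})=b_{\gcd(N,N')}$. This holds because the points whose $x$-denominator is divisible by a given prime power form a subgroup together with the origin [21, VII.2].
- **(H3)** If $N'=kN$ with $k\ge1$, then $a_{N'}k^2\equiv a_N\,b_{N'}/b_N\pmod{b_N}$.

For (H3), the division polynomials [21, Exercise 3.7] give $a_{N'}/b_{N'}=\Phi/(b_N\Psi)$ with integers $\Phi\equiv a_N^{k^2}$ and $\Psi\equiv k^2a_N^{k^2-1}$ modulo $b_N$. Thus $a_{N'}\Psi=(b_{N'}/b_N)\Phi$, and we cancel $a_N^{k^2-1}$ modulo $b_N$.

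Store a rational number as the unique triple $(a,b,u)$ with value $a/b$, $0\le u<b$ and $au\equiv1\pmod b$. For $N\ne0,-1$, let $\pi(N)$ consist of the triples of $x(NP)$ and $x((N+1)P)$.

For points $R,R'$ with $x$-coordinates $a/b$ and $a'/b'$, put
$$F_0=(ab'-a'b)^2,\quad F_1=2(ab'+a'b)aa'+8b^2b'^2,\quad F_2=a^2a'^2-8(ab'+a'b)bb'.$$
These forms have no common zero on $\mathbb P^1\times\mathbb P^1$, and $x(R\pm R')$ are the roots of $F_0X^2-F_1X+F_2$ [21, proof of VIII.6.2].

The tuples $\pi(N)$ are exactly the pairs of triples with $F_0+F_1+F_2=0$. Indeed, the equation says that $-1$ is a root, so the points can be chosen over $\overline{\mathbb Q}$ with $R'=R+P$. If a Galois automorphism sent $R$ to $-R\ne R$, we would get $-R+P=\pm(R+P)$. This would mean $2R=0$ or $2P=0$, both of which are excluded. So $R$ is rational.

**Step 2: $\pi(2N)$ is a tuple of terms in $\pi(N)$ for $N\ge1$.** If $R'=R$, then $F_0=0$ and $x(R+R')=F_2/F_1$. If $R'=R+P$, then $F_1=-F_0-F_2$ and $x(R+R')=-F_2/F_0$. It remains to turn these fractions into triples.

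By the Nullstellensatz there are integers $\Delta,e\ge1$ such that $\Delta$ times any monomial of bidegree $(e,e)$ lies in the ideal $(F_0,F_1,F_2)$ over $\mathbb Z$. The stored triples give identities $ua+vb=1=u'a'+v'b'$ by terms. Expanding the product of their $e$th powers expresses $\Delta$ as a combination of the $F_i$ with terms as coefficients. In both cases, this is a combination of the numerator and denominator of the new fraction.

Their greatest common divisor therefore divides $\Delta$ and can be found by cases. For the reduced fraction $a''/b''$, we obtain a term $z$ with $za''\equiv\Delta'\pmod{b''}$, where $\Delta'$ is a positive divisor of $\Delta$. The inverse of $a''$ modulo $b''$ is $((z\bmod b'')+jb'')/\Delta'$ for some $0\le j<\Delta'$. It too can be found by cases.

**Step 3: $(n,\pi(n),\pi(n^2))$ is scalable.** Step 2 gives the update. For definability, impose the following conditions on $(n,\pi(N),\pi(N'))$:
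$$C_1^{-1}\le\frac{H_{N'+1}}{H_{N'}H_N^2}\le C_1,\qquad H_{N+1}\ge C_2H_N,\qquad b_N\mid b_{N'},$$
$$n\ge n_0,\qquad n^2<b_N,\qquad a_{N'}n^2\equiv a_N\,b_{N'}/b_N\pmod{b_N}.$$
By (H1), choose $C_1$ so that the first condition holds whenever $N'=N^2$. Conversely, that condition implies $|N'-N^2|\le C_3$ for a constant $C_3$.

Choose $C_2$ so that the second condition forces $N$ to be positive and large. Specifically, we require $N>C_3$, $b_N>N^2$, and $b_N>b_j$ for $1\le j\le N/2$. Then (H2) gives $N\mid N'$, and hence $N'=N^2$. Since $a_{N'}$ is coprime to $b_N$, (H3) gives $n^2\equiv N^2\pmod{b_N}$. Hence $n=N$. For large $n_0$, all intended tuples satisfy the conditions.

Applying this to $n^c$, we may adjoin $H_m$ to the family for $m=n^c$ and any fixed $c$.

**Step 4: powers.** Let $\omega=2+\sqrt3$. Its positive powers are the numbers $x+y\sqrt3$ with $x,y>0$ and $x^2-3y^2=1$. Divisibility in $\mathbb Z[\sqrt3]$ is definable. For $u=\omega^M$ with $M\ge1$,
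$$\omega^j\equiv1+m(u-1)\pmod{(u-1)^2}\iff M\mid j\ \text{ and }\ (u-1)\mid(j/M-m).\tag{5}$$
Indeed, the left side implies that $u-1$ divides $\omega^{j\bmod M}-1$. The absolute norm $\omega^i+\omega^{-i}-2$ of $\omega^i-1$ increases strictly with $i$, so $M\mid j$. The rest follows from the binomial theorem.

For positive powers $u=\omega^M$ and $v=\omega^j$, require $\operatorname{tr}u>m^5$, $\operatorname{tr}v\le H_m^{C_4}$, and
$$v\equiv1+m(u-1)\pmod{(u-1)^2},\qquad uv\equiv1+m(\omega u-1)\pmod{(\omega u-1)^2}.$$
For a suitable $C_4$ and large $m$, the pair $(\omega^m,\omega^{m^2})$ is a solution.

In any solution, (5) gives $j=kM$ and $M+j=k'(M+1)$, where $1\le k,k'\le j=O(m^2)$. A nonzero integer divisible by $u-1$ or $\omega u-1$ has square greater than $m^5-2$. So $k=k'=m$ for large $m$, and therefore $M=m$. We may thus adjoin $\omega^{n^c}$ for every $c$. Doubling $n$ raises these numbers to fixed powers.

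Next, for large $m$, the number $2^m$ is the unique integer $B\ge0$ such that $\omega^{m^2}-2$ divides $\omega^{m^3}-B$ and $B^2$ is smaller than the absolute norm of $\omega^{m^2}-2$. So we may adjoin $2^{n^c}$.

**Step 5: time.** Put $\Lambda=2^n$, and adjoin $t$ and $Y=\Lambda^t$. The next value of $Y$ is $Y^2\Lambda^2$. Require
$$0\le t<n-1,\quad Y>0,\quad Y\mid2^{n^2},\quad Y\equiv1+t(\Lambda-1)\pmod{(\Lambda-1)^2},\quad n=Y\bmod(\Lambda-2).$$
Equivalence (5) also holds in $\mathbb Z$ with $2$ in place of $\omega$. So the first four conditions force $Y=\Lambda^t$, and the last gives $n=2^t$. The finitely many small values of $t$ are treated by cases. ∎

### A.2 Proof of Lemma 6.6

For large $t$, the number $T$ is the unique positive divisor of $2^t$ with $T\le t<2T$. Likewise, $S$ is the unique one with $S\le\max(S_0,t-T)<2S$. Their next values are selected by cases from $T,2T$ and from $S_0,S,2S$. So both are certified.

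Let $e\le2^{O(t)}$ be a certified sequence of natural numbers, and let $\Lambda=\Lambda_c$. By (5) for powers of two, if $c'$ and $t$ are large, then $\Lambda^e$ is the unique $Y>0$ with
$$Y\mid\Lambda_{c'},\qquad Y\equiv1+e(\Lambda-1)\pmod{(\Lambda-1)^2}.$$
To show that $e$ is an exponent, it therefore suffices to update $\Lambda^e$ by terms.

Consider the six sequences $t,\ T,\ T/2,\ T/4,\ t-T,\ S$. The next value of each is $0$, $S_0$, $\ell$ or $\ell+1$, where $\ell$ is the present value of one of the six. Which case applies is definable. The next value of $\Lambda$ is $\Lambda^{2^c}$, so the six powers $\Lambda^\ell$ are jointly updated by terms. Hence each $\ell$ is an exponent, and each $2^\ell$ is certified.

The next value of each $2^\ell$ is a constant, one of these six numbers, or twice one of them. So the six powers $\Lambda^{2^\ell}$ are jointly updated by terms as well. ∎

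### A.3 Proof of Lemma 6.7

Call a family of rational polynomials $g$ in a fixed number of variables, indexed by $(m,w)$, *tame* if:

- one $(m,w)$-term computes $g$ at all integer points, so that in particular $g$ is integer-valued;
- for some $c$, its degree is at most $m^c$, its coefficients have absolute value at most $2^{m^c}$, and $(m!)^{m^c}g$ has integer coefficients.

The families $m$, $K_m$ and $w(y)$ are tame. Sums, differences, products and compositions preserve tameness. Below, a "large" integer is one of the form $(2+\sum z_i^2)^{m^{c'}}$, where the $z_i$ are the integers already chosen and $c'$ is a sufficiently large constant. It is an $m$-term.

*Coefficients.* Suppose $g(y,\bar z)$ is tame and lies in $\mathbb Z[y]$ for all integers $\bar z$. Then $[y^m]g$ is tame, by (2) at a large point. In particular, $\binom zm=[y^m]K_m(y,z)$ is tame. For large $Z$ we have $m!=Z^m\div\binom Zm$, so $m!$ is an $m$-term.

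*Sums.* We claim that $\sum_{j<m}g(j,\bar z)$ is tame whenever $g$ is. The bounds are clear. To obtain a term, put
$$h(x)=(m!)^{m^c}g(x,\bar z)\in\mathbb Z[x],\qquad p(x)=m!\binom xm=\prod_{j<m}(x-j).$$
Take $X$ large and then $Y$ large. The derivative is given by $p'(X)=\big((p(X+Y)-p(X))/Y\big)\bmod Y$. Moreover,
$$\frac{h(X)p'(X)}{p(X)}=\sum_{j<m}\frac{h(X)}{X-j}\equiv\sum_{j<m}\frac{h(j)}{X-j}\pmod 1.$$
The last sum has absolute value below $1/2$, and $X$ times it differs from $\sum_jh(j)$ by less than $1/2$. Hence
$$\sum_{j<m}h(j)=\operatorname{round}\left(X\cdot\frac{(h(X)p'(X))\operatorname{smod}p(X)}{p(X)}\right).$$
Division by $(m!)^{m^c}$ proves the claim.

*First-order logic with counting.* Write $K$ for $K_m$. On $\{0,\dots,m\}$, the truth values of $x+x'=z$ and $xx'=z$ are given by the tame polynomials
$$[y^m]\,K(y,x)K(y,x')K(y,m-z)\qquad\text{and}\qquad[y^m]\,K(K(y,x),x')K(y,m-z).$$
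Equality is the first of these with $x'=0$. For $x<m$, the bit $w_x$ is $[y^m]\,w(y)K(y,m-x)$.

Boolean connectives are polynomials. The number of $x<m$ satisfying a condition is a sum as above. It lies in $\{0,\dots,m\}$, so it can be tested by the equality polynomial. By induction, every relation expressible as in (F1) has a tame polynomial that gives its truth value on tuples over $\{0,\dots,m-1\}$.

*Output.* Write the exponents of the monomials of $f_w$, and the bit positions of its coefficients, in base $m$. Then
$$f_w(\bar z)=\sum_{\bar\imath\in\{0,\dots,m-1\}^l}\big(R_+(\bar\imath)-R_-(\bar\imath)\big)\prod_{\nu=1}^lK(y_\nu,i_\nu).$$
Here $l$ is fixed, and each $y_\nu$ has the form $2^{m^j}$ or $z_i^{m^j}$ with $j$ fixed. The relations $R_+$ and $R_-$ give the bits of the absolute values of the positive and negative coefficients. By (F1), this expression is tame. If $f_w$ depends only on $m$, take $w=0^m$. ∎

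### A.4 Proof of Lemma 6.8

By Lemma 6.7 with $k=0$, $F(w)$ is a closed $(m,w)$-term. Its subterms are bounded by some $2^{m^C}$. Put $Y=2^{m^{C+2}}$. By (1), every occurrence of $w(\cdot)$ can be evaluated from the single number $w(Y)$. It remains to compute this number from the code $e$.

Put $k=m^{C+4}$, so that $2^k>mY^m$. The $m$-term $\tilde e=1-(1-e^k)^k$ satisfies $\tilde e\equiv w_i\pmod{p_i^k}$ for all $i<m$. Let
$$\rho=\sum_{i<m}\frac{\lceil p_i^kY^{i-m}\rceil}{p_i^k}.$$
By (F2), the integer $\rho\,\Pi_m^k$ is a $\mathrm{TC}^0$ function of $0^m$. So it is an $m$-term. Now
$$\tilde e\rho\equiv\sum_{i<m}w_i\frac{\lceil p_i^kY^{i-m}\rceil}{p_i^k}\pmod 1.$$
The right side lies in $[\,w(Y)/Y^m,\ (w(Y)+1)/Y^m)$, which is contained in $[0,1)$. Therefore $w(Y)$ is the integer part of $Y^m$ times the fractional part of $\tilde e\rho$. This is an $m$-term in $e$. ∎

### A.5 Proof of Lemma 6.10

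Throughout, $m$ is large and $Z\ge2^{m^2}$. We recall three classical identities for Legendre polynomials (cf. [2]):
$$q^nA_n(p/q)=[y^n]\big((1+y)(p+q+py)\big)^n,\tag{6}$$
$$A_mB_{m+1}-A_{m+1}B_m=\frac2{m+1},\tag{7}$$
$$A_n(x)\log(1+1/x)-B_n(x)=\int_0^1\frac{u^n(1-u)^n}{(x+u)^{n+1}}\,du.$$
Identity (7) follows from the common recurrence $(n+1)y_{n+1}=(2n+1)(2x+1)y_n-ny_{n-1}$. The integral follows from Rodrigues' formula by partial integration. Since $A_m(x)\ge x^m$, it gives
$$\left|\log(1+1/x)-B_m(x)/A_m(x)\right|\le x^{-2m-1}\qquad(x\ge1).\tag{8}$$
By (6) and (2), $q^nA_n(p/q)$ is a power term in positive integers $p,q$ for $n=m$ and $n=m+1$.

Put $f=(m+1)!$. We have $\|A_m\|\le6^m$ and $\|B_m\|\le m6^m$. So $f\le Z$ and $\|fB_m\|\le Z$. The true value of $G$ satisfies $G\bmod Q=\binom Zm$, and hence
$$m!=Z^m\div(G\bmod Q).\tag{9}$$

**(a)** For unknown integers $d,U,G$, put
$$V(p,q)=(q^mU)\operatorname{smod}(qX-p),\qquad\lambda(p,q)=\frac{V(p,q)}{d\,q^mA_m(p/q)}.$$
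After clearing denominators, the following conditions form a formula over power terms.

- **(S1)** $0<d\le Z$, $\ |U|\le ZX^{m-1}$, and $0<G-Q^m\le2ZQ^{m-1}$.
- **(S2)** $A_m(X)$ divides $(m+1)A_{m+1}(X)U+2d$.
- **(S3)** $V(p,q)^2<X$ for $(p,q)=(Q,1)$ and for $(p,q)=(Q^m,G-Q^m)$.
- **(S4)** $|\lambda(Q^m,G-Q^m)-Z\lambda(Q,1)|\le Q^{-m}/10$.
- **(S5)** $d=(m+1)\,(Z^m\div(G\bmod Q))$.

Let $(f,U_0,G_0)$ be the true seed. It satisfies (S1), and it satisfies (S2) by (7) and (S5) by (9).

Under (S1), both pairs in (S3) have $1\le q\le p\le Q^m$. The integer $V_0=fq^mB_m(p/q)$ then satisfies
$$|V_0|\le ZQ^{m^2},\qquad q^mU_0\equiv V_0\pmod{qX-p}.$$
So for the true seed $V(p,q)=V_0$, and (S3) holds.

Now take any triple satisfying (S1)–(S3). Multiply its congruence (S2) by $U_0$, multiply the congruence (S2) of the true seed by $U$, and subtract. This shows that $A_m(X)$ divides $2(dU_0-fU)$. That number has absolute value at most $4Z^2X^{m-1}<A_m(X)$. Hence $fU=dU_0$.

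It follows that $fV(p,q)\equiv dV_0\pmod{qX-p}$. By (S3), both sides have absolute value below $X/4$, so they are equal. Thus, for both pairs,
$$\lambda(p,q)=B_m(p/q)/A_m(p/q).$$

Put $G_*=Q^m(1+1/Q)^Z$. The binomial theorem gives
$$0\le G_*-G_0\le2Z^{m+1}/Q<1/100.$$
By (8), the difference inside (S4) equals $\log(G/G_*)$ up to an error of at most
$$(2Z/Q)^{2m+1}+ZQ^{-2m-1}<Q^{-m}/50.$$
Both $G$ and $G_*$ lie in $[Q^m,2Q^m]$, so
$$\tfrac12|G-G_*|\le Q^m\,|\log(G/G_*)|\le|G-G_*|.$$
Consequently the true seed satisfies (S4). Conversely, (S4) implies $|G-G_*|<1/4$, and hence $G=G_0$. Then (S5) gives $d=f$, and $fU=dU_0$ gives $U=U_0$.

**(b)** By the size bound, we can choose $C$ so that all arguments of $K_m$ in $\tau$ have absolute value at most $2^{b/m^2}$. It suffices to compute $K_m(a,z)$ for such arguments. If $a=1$, the value is $1$. Otherwise put $s=a-1$. Then
$$s^mG=\sum_{j=0}^m\binom Zjs^j(sQ)^{m-j}\equiv K_m(a,Z)\pmod{sQ-1}.$$
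Since $|K_m(a,Z)|\le Z^{m+1}$, we get $K_m(a,Z)=(s^mG)\operatorname{smod}|sQ-1|$. Next,
$$|m!\,K_m(a,z)|\le2^{m+1}m!\,Z^{2/m}<(Z-z)/2.$$
By (1), $m!\,K_m(a,z)=(m!\,K_m(a,Z))\operatorname{smod}(Z-z)$. The factorial is supplied by (9).

**(c)** Put $n=m^2$. By (F2), the number $n!$ and the coefficient lists of
$$(n+1)!\,B_n(x)\qquad\text{and}\qquad n!\sum_{j\le n}\binom zjy^{n-j}$$
are $\mathrm{TC}^0$ functions of $0^m$. For the second polynomial, the coefficients of $\prod_{i<j}(z-i)$ are read off by (2) from one iterated product of integers. Lemma 6.7 makes all three $m$-terms. The evaluation points $Z^{2n}$ and $Z^{2n^4}$ are $m$-terms in $Z$. ∎

### A.6 Proof of Proposition 5.1

The sequent is valid because the same deterministic loop runs twice on the same values. Suppose it has a quantifier-free proof. Let $k$ bound the total number of inequalities and divisions in the context and label of any node, and fix $r>2k$.

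For an integer $N\to\infty$, put $\rho_1=N!$ and $\rho_{j+1}=(2^{\rho_j})!$. All statements below are meant for large $N$. For $f\in\mathbb F=\mathbb Q(z_1,\dots,z_{r+1})$ and $\varepsilon\in\{\pm1\}^r$, put
$$f^\varepsilon=f(\varepsilon_1\rho_1,\dots,\varepsilon_r\rho_r,\rho_{r+1}).$$
Write $f^+$ when all signs are positive. If $f\ne0$, then $f^\varepsilon$ is asymptotic to the quotient of the lexicographically leading terms of its numerator and denominator. So its sign is the sign of $f^+$ times $\chi_f(\varepsilon)$, for a character $\chi_f$ of $\{\pm1\}^r$.

Let $\mathcal R$ be the ring of those $f$ for which every $f^\varepsilon$ is eventually an integer. We claim that for each $f\in\mathbb F$ there is a $q\in\mathcal R$ with $(f-q)^+$ bounded. Use induction on the last variable $z_j$ occurring in $f$. Write
$$f=\sum_{i\ge1}f_iz_j^i+f_0+h,$$
where the $f_i$ involve only earlier variables and $h$ is a proper fraction in $z_j$. The sum lies in $\mathcal R$, because $\rho_j$ is eventually divisible by the values of the denominators. The value of $h$ tends to $0$, and $f_0$ is covered by induction.

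After adding an integer to $q$, we have $q^+=\lfloor f^+\rfloor$. Moreover, $q^\varepsilon=\lfloor f^\varepsilon\rfloor$ whenever $\varepsilon$ preserves the signs of $f-q$ and $f-q-1$. In particular, the values $f^+$ with $f\in\mathcal R$ are closed under terms.

Start $\alpha$ with $y=z=0$ and with the $+$-values of
$$b=z_{r+1},\qquad x=b^r+\sum_{j=1}^rz_jb^{j-1}.$$
Give all other parameters the value $0$. The first loop ends with $y=0$ after $r+1$ iterations. Follow the proof along this run, as in Lemma 4.3. Signs are eventually constant, so the path is the same for all large $N$. It reaches a node with residual $z:=x;\ W_z$ and with parameter values $\bar f^{\,+}$, where $\bar f$ lies in $\mathcal R$. The context is true there, and the label gives the variables $x,b,y$ the values $x^+,b^+,0$.

The evaluation of this context and label depends on at most $2k$ signs of elements of $\mathbb F$: one for each inequality and two for each division. Since $r>2k$, some $\varepsilon\ne(1,\dots,1)$ lies in the kernels of all the corresponding characters. The context is therefore also true at $\bar f^{\,\varepsilon}$, where the label gives the values $x^\varepsilon,b^+,0$.

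Let $j$ be least with $\varepsilon_j=-1$. From this state, after $j-1$ iterations of $W_z$, we have $z>0$ and
$$z\bmod b^+=b^+-\rho_j>b^+/2.$$
The loop stops with $z\ne y$. So the node is invalid, contradicting Lemma 4.3. ∎
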